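# Deletion-Robust Summaries Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Data summarization keeps a few items and discards the rest. If some items are later withdrawn, the best remaining selection may lie among those discarded. How much of its value can a small summary preserve? We determine the answer for nonnegative submodular objectives, which need not be monotone, under a matroid constraint. For rank $k$ and at most $d$ deletions, we build a summary of $O((k+d)/\varepsilon)$ items in polynomial time. It preserves a $1/2-\varepsilon$ fraction of the surviving optimum for all deletion sets at once. The constant is optimal. Any fixed improvement needs exponentially many queries in $\min\{k,d\}$, or a constant fraction of the data. We also recover solutions from the summary in polynomial time, with ratio $0.4032-\varepsilon$ for matroids and $4/9-\varepsilon$ for a cardinality constraint. The earlier near-linear summary for this problem guaranteed at most $1/4$, and only for deletions fixed in advance. The optimal ratio when recovery must also be efficient remains open.

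## 1 Introduction

Many learning tasks begin by choosing a subset. Examples include selecting training examples, recommending items, and summarizing a collection. A submodular objective expresses the diminishing benefit of further items. A matroid expresses limits such as a quota for each category. When the objective penalizes redundancy, adding an item can lower the value, so the objective is not monotone.

Withdrawals complicate this choice. Suppose item $b$ makes item $a$ useless. A summary may keep $b$ and discard $a$. If the owner of $b$ withdraws it, then $a$ becomes useful and is no longer available. Backups protect against this event, but keeping $d$ backups for each of $k$ selected items costs $kd$ space.

Let $V$ be the collection, $W\subseteq V$ the summary, and $D$ the deleted set. Write $\mathrm{OPT}(U)$ for the best feasible value inside $U$. We seek the guarantee

$$
\mathrm{OPT}(W\setminus D)\ \ge\ \alpha\,\mathrm{OPT}(V\setminus D)
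\qquad\text{for }|D|\le d. \tag{1}
$$

**The open question: how good can a small summary be?** Any constant $\alpha$ requires $\Omega(k+d)$ items [5]. For non-monotone objectives over matroids, Dütting et al. [6] obtain ratio $1/4.597-O(\varepsilon)$ with $O(\frac{k+d}{\varepsilon^2}\log\frac k\varepsilon)$ items. Their factor is two plus the factor of an offline subroutine, so even an exact subroutine gives only $1/4$. Their deletions must also be independent of the summary. This leaves three matters unresolved: the best constant, the logarithm in the size, and deletions chosen after the summary is seen.

**Three results.** First, a polynomial-time construction achieves (1) with $\alpha=1/2-\varepsilon$ and $O((k+d)/\varepsilon)$ items (Theorem 4). With high probability, the guarantee holds for every $D$ simultaneously.

Second, no polynomial-time construction of size $o(|V|)$ achieves a constant above $1/2$ (Theorem 6). This holds for a cardinality constraint, deletions fixed in advance, and unlimited computation after deletion. Together, these two results resolve all three matters for efficiently built summaries.

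Third, our summary supports polynomial-time recovery of a solution (Theorem 8). The ratio approaches $252/625=0.4032$ for matroids and $4/9$ for a cardinality constraint. We do not claim that these two constants are optimal.

**Relation to known methods.** The construction builds on continuous greedy [4], on spreading a solution over many items [1], and on weights inversely proportional to marginal value [16]. The lower bound uses the smoothing method of Vondrák [15]. The new steps are a value cap that protects against all deletions at once, an exchange argument for the discarded items, and an instance that hides the deletion set itself. Section 6 gives the detailed comparison.

## 2 From a deletion budget to a summary guarantee

### 2.1 The objective and the constraint

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular, with $|V|=n$. Feasible sets are the independent sets of a matroid with rank function $r$ and rank $k\ge1$. Both are given by oracles. We discard loops and assume $1\le d<n$. The matroid polytope is

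$$
P=\{x\in\mathbb R^V_{\ge0}: x(S)\le r(S)\text{ for all }S\subseteq V\}.
$$

A set $S$ is *tight* for $x$ if $x(S)=r(S)$.

Let $F(x)$ be the expected value of $f$ on a set containing each item $e$ independently with probability $x_e$. The function $F$ is multilinear, and each partial derivative $\partial_eF$ is nonincreasing in every coordinate. We write $\vee$ for the coordinatewise maximum. The vector $x^{-D}$ is $x$ with its coordinates in $D$ set to zero. We abbreviate $\mathrm{OPT}_D=\mathrm{OPT}(V\setminus D)$.

### 2.2 What each stage may use

The *construction* knows $d$ and may query any subset of $V$. It outputs $W$ and some auxiliary information. The *recovery* stage receives $D$ and must return a feasible subset of $W\setminus D$.

Our construction stores a constant number of numerical fields per retained item. Our recovery queries only subsets of $W\setminus D$. The lower bound allows arbitrary auxiliary information and arbitrary queries during recovery.

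### 2.3 Standard tools

We use four known facts.

**(T1) Sampling [2, Lemma 2.2].** For every $S$ and $x\in[0,1]^V$, we have $F(x\vee\mathbf 1_S)\ge(1-\|x\|_\infty)f(S)$.

**(T2) Rounding [4, 15].** Given $x\in P$, a randomized polynomial-time algorithm returns an independent set in the support of $x$ with expected value at least $F(x)$. In particular, $F(x)\le\mathrm{OPT}(\operatorname{supp}x)$.

**(T3) Polymatroids [9].** For a point of a polymatroid, the union of all tight sets is tight. Separation over $P$, and the largest feasible increase of one coordinate, are computable in polynomial time.

**(T4) Projected gradient ascent [17].** Let $K$ be compact and convex, with diameter at most $R$. Let $g_1,\dots,g_I$ have norm at most $G$, where $g_i$ may depend on the current iterate $u_i$. With step size $R/(G\sqrt I)$, the iterates satisfy $\frac1I\sum_i\langle g_i,u-u_i\rangle\le RG/\sqrt I$ for every $u\in K$.

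## 3 Building a summary that keeps one half

We build a fractional solution in which each item has small mass and contributes little value. Small mass limits the harm from non-monotonicity. Small contributions limit the harm from deletions.

### 3.1 Greedy rounds with a value cap

Fix $0<\varepsilon\le1/10$. Let $L$ be the smallest multiple of $45$ with $L\ge1/\varepsilon$. Set aside the set $T$ of $d$ items with the largest singleton values, and define

$$
\Delta=\max\Bigl\{f(\varnothing),\ \max_{e\notin T}f(\{e\})\Bigr\},
\qquad \eta=\frac{\varepsilon\Delta}{k}.
$$

One of the best $d+1$ singletons survives any allowed deletion. Hence $\Delta\le\mathrm{OPT}_D$ and $k\eta\le\varepsilon\,\mathrm{OPT}_D$.

A run with cap $\tau$ starts from $x=0$ and has $L$ rounds. Round $\ell$ builds a vector $x^\ell$ with $Lx^\ell\in P$, and $x$ is the sum of the round vectors. Each item is selected at most once in the whole run. An item is *available* if it is outside $T$, has not been selected, and belongs to no tight set of $Lx^\ell$. The round repeats three steps.

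1. For each unselected $e\notin T$, refresh an estimate $w_e$ satisfying
$$w_e\le\partial_eF(x)\le w_e+\eta. \tag{2}$$
The estimates of an item never increase during a run.
2. End the round if no available item has a positive estimate. Otherwise select an available $e$ with the largest estimate, and freeze $w_e$.
3. Let $\mu>0$ be the largest number with $Lx^\ell+\mu\mathbf 1_e\in P$. Set
$$x^\ell_e=\min\{\mu/L,\ \tau/w_e\}.$$

Call a selection *capped* if $\tau/w_e<\mu/L$. The first run uses $\tau=\varepsilon\Delta/d$. If a run makes $d+\lceil2d/\varepsilon\rceil$ capped selections, we abandon it, double $\tau$, and restart. The summary $W$ consists of $T$ and the items selected in the completed run. If $\Delta=0$, all derivatives in (2) vanish and no item is selected.

Appendix A obtains the estimates by sampling and bounds the running time. From now on we condition on the event that (2) always holds. This event does not involve $D$.

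**Lemma 1 (Size and stability).** *The completed run has $x\in P$ and $\|x\|_\infty\le\varepsilon$. Moreover:*

*(a) $F(p)\ge\langle w,p\rangle$ whenever $0\le p\le x$.*

*(b) $\langle w,x-x^{-D}\rangle\le\varepsilon\,\mathrm{OPT}_D$ whenever $|D|\le d$.*

*(c) $|W|\le Lk+2d+\lceil2d/\varepsilon\rceil$.*

*Proof.* The vector $x$ is an average of $L$ points of $P$ with disjoint supports. This proves the first sentence.

For (a), raise the coordinates from $0$ to $p$ in selection order. When we reach $e$, the current point is below the point at which $e$ was selected. Its derivative is therefore at least $w_e$. Finally, $F(0)\ge0$. The same argument applies to an abandoned run.

For (b), each item satisfies $w_ex_e\le\tau$, so it suffices to show $d\tau\le\varepsilon\,\mathrm{OPT}_D$. This holds for the first cap. If a run is abandoned, at least $2d/\varepsilon$ of its capped items survive $D$. Part (a) and (T2) then give $\mathrm{OPT}_D\ge2d\tau/\varepsilon$. The doubled cap therefore satisfies the bound too.

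For (c), consider the union $Z$ of the tight sets of $Lx^\ell$. Within a round, $Z$ only grows. An uncapped selection adds to $Z$ an item of positive mass. It therefore increases the integer $r(Z)=Lx^\ell(Z)$. Each round has at most $k$ such selections. Adding $T$ and the capped selections gives the bound. ∎

### 3.2 Replacing the discarded part of an optimum

Fix $D$ with $|D|\le d$, and let $O\subseteq V\setminus D$ be an optimal independent set. Split it into its discarded and retained parts,

$$
A=O\setminus W,\qquad B=O\cap W.
$$

A *prefix* of $x$ is any vector reached while raising the coordinates continuously from $0$ to $x$, one at a time in selection order.

**Lemma 2 (Comparison at a prefix).** *For every prefix $q$ and every $0\le p\le x$,*

$$
(1-2\varepsilon)\mathrm{OPT}_D\le F(p\vee\mathbf 1_B)+\langle w,(q-p)_+\rangle+\sum_{o\in A}\partial_oF(q).
$$

*Proof.* Raise $p\vee\mathbf 1_B$ to $p\vee q\vee\mathbf 1_B$ in selection order. Whenever a coordinate $e$ increases, all earlier selected coordinates are already at least their values in $x$. Its derivative is thus at most $w_e+\eta$. The frozen weights are positive and $\|q\|_1\le k$, so the total gain is at most $\langle w,(q-p)_+\rangle+k\eta$.

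Next raise each $o\in A$ from $0$ to $1$. The current point dominates $q$, so this gains at most $\partial_oF(q)$. The final point is $p\vee q\vee\mathbf 1_O$. By (T1), its value is at least $(1-\varepsilon)\mathrm{OPT}_D$. ∎

The last sum concerns discarded items. We charge it to retained mass that is feasible together with $B$. Write $x^{\le\ell}=x^1+\dots+x^\ell$.

**Lemma 3 (Exchange within a round).** *For each round $\ell$ there is a vector $0\le a^\ell\le x^\ell$ with $La^\ell+\mathbf 1_B\in P$ and*

$$
\sum_{o\in A}\partial_oF(x^{\le\ell})\le L\langle w,a^\ell\rangle+\varepsilon\,\mathrm{OPT}_D.
$$

*Proof.* Let the round select $e_1,\dots,e_t$. Estimates do not increase and the available set shrinks. The frozen weights therefore satisfy $w_1\ge\dots\ge w_t>0$. Put $w_{t+1}=0$. Let $s^j$ be the value of $Lx^\ell$ after $j$ selections, and let $Z_j$ be the union of its tight sets.

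If $o\in A$ first enters $Z_j$ at step $j$, it was available when $e_j$ was chosen. Hence $\partial_oF(x^{\le\ell})\le w_j+\eta$. If it never enters, its last estimate in the round was nonpositive, and its derivative is at most $\eta$. Summing gives

$$
\sum_{o\in A}\partial_oF(x^{\le\ell})\le\sum_{j=1}^t(w_j-w_{j+1})\,|A\cap Z_j|+k\eta. \tag{3}
$$

Consider the polymatroid with rank function $r_B(S)=r(S\cup B)-|B|$. Starting from zero, process $e_1,\dots,e_t$. Give each item the largest mass that stays in this polymatroid and does not exceed its mass in $s^t$. Let $y^j$ be the vector after $j$ steps.

Fix $j$, write $Z=Z_j$, and let $Y$ be the union of the $r_B$-tight sets of $y^j$. Outside $Y$, the vectors $y^j$ and $s^j$ agree. Therefore

$$
\begin{aligned}
y^j(V)&=r_B(Y)+s^j(V\setminus Y)\\
&\ge r_B(Y\cap Z)+r(Z)-r(Y\cap Z)\\
&\ge r_B(Z)\ \ge\ |A\cap Z|.
\end{aligned}
$$

The first inequality uses $s^j(Z)=r(Z)$ and $s^j\in P$. The second uses submodularity of rank. The third uses independence of $A\cup B$.

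Since $\langle w,y^t\rangle=\sum_j(w_j-w_{j+1})\,y^j(V)$, the vector $a^\ell=y^t/L$ satisfies the required bound by (3). For feasibility, every set $S$ has

$$
y^t(S)+|S\cap B|\le r(S\cup B)-|B\setminus S|\le r(S).\qquad∎
$$

Let $p^j$ be the restriction of $p$ to the items of round $j$. Lemmas 2 and 3 give, for every $\ell$ and every $0\le p\le x$,

$$
(1-3\varepsilon)\mathrm{OPT}_D\le F(p\vee\mathbf 1_B)+\sum_{j\le\ell}\langle w,x^j-p^j\rangle+L\langle w,a^\ell\rangle. \tag{4}
$$

### 3.3 Two surviving solutions cover the optimum

**Theorem 4 (Linear-size summary).** *The construction keeps $O((k+d)/\varepsilon)$ items and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, every $D$ with $|D|\le d$ satisfies*

$$
\mathrm{OPT}(W\setminus D)\ge\frac{1-5\varepsilon}{2}\,\mathrm{OPT}(V\setminus D).
$$

*Proof.* Lemma 1 gives the size, and Appendix A gives the time and probability. Put $a=\sum_\ell a^\ell$ and $p=a^{-D}$. Averaging (4) over all $L$ rounds gives

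$$
(1-3\varepsilon)\mathrm{OPT}_D\le F(p\vee\mathbf 1_B)+\langle w,x\rangle+\langle w,a-p\rangle.
$$

By Lemma 1, $\langle w,a-p\rangle\le\varepsilon\,\mathrm{OPT}_D$ and $\langle w,x\rangle\le F(x^{-D})+\varepsilon\,\mathrm{OPT}_D$. Hence

$$
(1-5\varepsilon)\mathrm{OPT}_D\le F(p\vee\mathbf 1_B)+F(x^{-D}).
$$

The vector $a+\mathbf 1_B$ is the average of the vectors $La^\ell+\mathbf 1_B$, so it lies in $P$. Both points on the right thus lie in $P$ and are supported on $W\setminus D$. By (T2), each has value at most $\mathrm{OPT}(W\setminus D)$. ∎

Requests may arrive one at a time and depend on the summary and on earlier answers. The theorem applies after each request, provided the total number of deleted items is at most $d$.

## 4 Why one half cannot be improved

The hard instance has many candidates and a few blockers. Selecting blockers earns value but cancels the value of ordinary candidates. One hidden group of candidates is affected only by a small hidden set of blockers. Once that set is deleted, the optimum combines the hidden group with all surviving blockers. A summary that misses the group must choose between the two sources of value.

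### 4.1 A hidden group and its blockers

Use the constraint $|S|\le k$. Fix an integer $m\ge6$, assume $k\ge m^2$, and put

$$
d'=\min\{d,\lfloor k/m^2\rfloor\},\qquad k'=k-md'.
$$

Partition $V$ into a public set $C$ of $md'$ blockers and a public set $X$ of candidates. Choose $H\subseteq X$ of size $k'$ and $D\subseteq C$ of size $d'$, uniformly and independently. Describe a set $S$ by four coordinates:

$$
s=\frac{|S\cap(X\setminus H)|}{k'},\quad
h=\frac{|S\cap H|}{k'},\quad
b=\frac{|S\cap(C\setminus D)|}{|C\setminus D|},\quad
t=\frac{|S\cap D|}{|D|}.
$$

They lie in $[0,\infty)\times[0,1]^3$. The fraction of all blockers selected is $z=(1-1/m)b+t/m$. A $C^2$ function of these coordinates defines a submodular set function if all its second partial derivatives are nonpositive.

Let $g(s)=m(1-e^{-s/m})$, and define

$$
\begin{aligned}
\Phi&=z+g(s)(1-z)+h\,e^{-s/m}(1-t),\\
\Gamma&=z+g(s+h)(1-z).
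\end{aligned}
$$

The function $\Phi$ has the structure described above. The function $\Gamma$ depends only on $|S\cap X|$ and $|S\cap C|$, so it reveals nothing about $H$ or $D$.

Both functions are nonnegative and have nonpositive second partial derivatives. For $\Gamma$ this follows from $g'\ge0\ge g''$. For $\Phi$ it follows from the identity

$$
\Phi=z+(m-1)(1-e^{-s/m})(1-b)+\bigl(1-(1-h)e^{-s/m}\bigr)(1-t).
$$

### 4.2 Concealing the structure

The two functions agree to first order where $h=0$ and $t=z$. We can therefore pass slowly from one to the other. Define

$$
\rho^2=h^2+(z-t)^2,\qquad \Psi=1-e^{-(s+h)/m-z}.
$$

**Lemma 5 (Concealment).** *There are a constant $\delta_0>0$ and a function $\chi$ of the four coordinates, both depending only on $m$, with the following properties. The function $\chi$ takes values in $[0,1]$. It equals $0$ when $\rho^2e^{-s/m}\le\delta_0$, and equals $1$ when $\rho^2e^{-s/m}\ge1$. The objective*

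$$
f=(1-\chi)\Gamma+\chi\Phi+\Psi/m \tag{5}
$$

*is nonnegative and submodular, with $f(\varnothing)=0$.*

Appendix B proves the lemma. When $\chi=0$, the objective equals the reference function $f_0=\Gamma+\Psi/m$, which is independent of $(H,D)$.

### 4.3 From concealment to a query bound

**Theorem 6 (Sharpness of one half).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds whenever $\min\{k,d\}\ge1/c$ and $n\ge k/c$. Suppose a randomized construction makes at most $e^{c\min\{k,d\}}$ value queries and keeps at most $cn$ items. Then there are a nonnegative submodular $f$ and a fixed set $D$ with $|D|\le d$ such that, under the constraint $|S|\le k$,*

$$
\mathbb E\,\mathrm{OPT}(W\setminus D)\le(1/2+\varepsilon)\,\mathrm{OPT}(V\setminus D),
\qquad \mathrm{OPT}(V\setminus D)>0.
$$

*Proof.* Take $m\ge\max\{6,3/\varepsilon\}$ and use (5). We choose $c$ sufficiently small in terms of $m$.

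The set $H\cup(C\setminus D)$ is feasible and survives. It has $s=t=0$ and $h=b=1$, so $\chi=1$. Consequently,

$$
\mathrm{OPT}(V\setminus D)\ge2-1/m.
$$

Both $\Gamma$ and $\Phi$ are at most $z+s(1-z)+h$. A feasible set has $s\le k/k'\le1+2/m$. Hence every summary satisfies

$$
\mathrm{OPT}(W\setminus D)\le1+\frac3m+\frac{|W\cap H|}{k'}. \tag{6}
$$

Now fix a query $S$ independently of $(H,D)$, and put $M=1+m\ln(2/\delta_0)$. If $|S\cap X|\ge Mk'$, then $s\ge M-1$. Since $\rho^2\le2$, this forces $\chi=0$.

Otherwise $\mathbb Eh\le Mk'/|X|\le\sqrt{\delta_0}/4$ for small $c$. Also, $z$ is fixed and $\mathbb Et=z$. Hoeffding's inequality for sampling without replacement gives

$$
\Pr\bigl[h>\tfrac12\sqrt{\delta_0}\bigr]\le e^{-k'\delta_0/8},
\qquad
\Pr\bigl[|z-t|>\tfrac12\sqrt{\delta_0}\bigr]\le2e^{-d'\delta_0/2}.
$$

Outside these events, $\chi=0$. Since $k'\ge d'$, every fixed query satisfies

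$$
\Pr[f(S)\ne f_0(S)]\le3e^{-d'\delta_0/8}.
$$

Fix the construction's coins and run it on $f_0$. Its queries and its output $W_0$ are independent of $(H,D)$. The run on $f$ is identical unless one of these queries receives a different answer. We have $d'\ge\min\{k,d\}/(2m^2)$, so for small $c$ a union bound makes this probability at most $1/m$. Also, $\mathbb E|W_0\cap H|/k'\le cn/|X|\le1/m$.

Equation (6) now gives $\mathbb E\,\mathrm{OPT}(W\setminus D)\le1+5/m$. Some fixed pair $(H,D)$ satisfies this bound in expectation over the coins. The ratio is at most

$$
\frac{m+5}{2m-1}\le\frac12+\frac3m.\qquad∎
$$

In particular, polynomially many queries and $o(n)$ retained items cannot beat $1/2$ when $\min\{k,d\}=\omega(\log n)$ and $k=o(n)$.

## 5 Recovering a solution in polynomial time

Exhaustive search on $W\setminus D$ attains the guarantee of Theorem 4 with a number of queries independent of $n$. Replacing that search by an approximation algorithm would lose a further factor. We lose less by using the stored masses and weights.

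### 5.1 A comparison that credits the starting value

The next lemma uses the hybrid argument of double greedy [3]. The constant $4/9$ that it gives at $\beta=1$ already appears for streaming in [18]. We claim no novelty for this offline inequality and include its proof for completeness.

**Lemma 7 (Offline comparison).** *Let $g:2^N\to\mathbb R_{\ge0}$ be submodular, with multilinear extension $G$. Fix $\beta>0$ and $z\in[0,1]^N$, and put $y_i=z_i/(\beta+z_i)$. There is a vector $v$, given explicitly by $2|N|$ partial derivatives of $G$, such that every $S\subseteq N$ satisfies*

$$
\Bigl(1+\beta+\frac1{4\beta}\Bigr)G(y)\ge g(S)+\beta g(\varnothing)-\langle v,\mathbf 1_S-z\rangle.
$$

*Proof.* Order $N$ so that $c_i=z_i(1-z_i)/\beta$ is nondecreasing. Define

$$
l^i=(y_1,\dots,y_i,0,\dots,0),\qquad u^i=(y_1,\dots,y_i,1,\dots,1).
$$

Put $a_i=\partial_iG(l^{i-1})$, $b_i=-\partial_iG(u^{i-1})$, and $v_i=(1-y_i)a_i-y_ib_i$.

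Change $\mathbf 1_S$ into $y$ one coordinate at a time. Before step $i$, the current point lies between $l^{i-1}$ and $u^{i-1}$. The step loses at most $(1-y_i)a_i$ if $i\in S$, and at most $y_ib_i$ otherwise. Thus

$$
g(S)-G(y)\le\sum_iz_i(1-y_i)a_i+\sum_i(1-z_i)y_ib_i+\langle v,\mathbf 1_S-z\rangle.
$$

Since $z_i(1-y_i)=\beta y_i$, the first sum telescopes to $\beta(G(y)-g(\varnothing))$. Since $(1-z_i)y_i=c_i(1-y_i)$, the second sum equals

$$
\sum_ic_i\bigl(G(u^i)-G(u^{i-1})\bigr).
$$

The $c_i$ are nonnegative and nondecreasing, and $G\ge0$. Summation by parts bounds this by $c_{|N|}G(y)\le G(y)/(4\beta)$. ∎

### 5.2 Choosing how much stored mass to keep

Let $N=W\setminus D$. For $p\le x$ supported on $N$, apply Lemma 7 to $g(S)=F(p\vee\mathbf 1_S)$. Its multilinear extension is $F(p\oplus y)$, where $(p\oplus y)_e=p_e+y_e-p_ey_e$. With $\kappa=1+\beta+1/(4\beta)$, we obtain

$$
\kappa F(p\oplus y)\ge F(p\vee\mathbf 1_B)+\beta F(p)-\langle v,\mathbf 1_B-z\rangle. \tag{7}
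$$

The vector $v$ does not depend on $B$. The point $p\oplus y$ is feasible whenever $p+z/\beta\in P$.

**Theorem 8 (Efficient recovery).** *On the success event of Theorem 4, the following holds for every $D$ with $|D|\le d$. A randomized polynomial-time algorithm returns an independent set $S\subseteq W\setminus D$ with*

$$
\mathbb Ef(S)\ge\Bigl(\frac{252}{625}-O(\varepsilon)\Bigr)\mathrm{OPT}_D.
$$

*For a cardinality constraint, the constant improves to $4/9$.*

*Proof.* We use exact derivatives here. Appendix A accounts for estimation and bounds the number of iterations.

*Cardinality constraint.* Set $\beta=1$, so $\kappa=9/4$. For each $i\in\{0,\dots,k\}$, let $q$ be the prefix of mass $\min\{i,\|x\|_1\}$, and put $p=q^{-D}$. Run (T4) on

$$
\{z\in[0,1]^N:\|z\|_1\le k-i\},
$$

using the vectors $v$. Every resulting point $p\oplus y$ is feasible.

Consider $i=|A|$, for which $\mathbf 1_B$ is a valid comparator. We claim that

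$$
\sum_{o\in A}\partial_oF(q)\le\langle w,q\rangle+k\eta.
$$

Under a cardinality constraint, all unselected items outside $T$ are available until the round is full. Hence $\partial_oF(q)\le w_e+\eta$ for every $o\in A$ and every $e$ in the support of $q$. If $\|q\|_1=|A|$, averaging with weights $q_e$ proves the claim. Otherwise $q=x$ and some round ended before it was full. Then every $\partial_oF(q)\le\eta$, and the claim again holds.

Lemmas 1 and 2 now give

$$
F(p\vee\mathbf 1_B)+F(p)\ge(1-5\varepsilon)\mathrm{OPT}_D.
$$

Average (7) over the iterates and apply (T4). Some iterate has value at least $(4/9-O(\varepsilon))\mathrm{OPT}_D$. Round the best point found using (T2).

*General matroid.* Set $\beta=9/7$, so $\kappa=625/252$. Put $J=7L/9$, an integer that is at least $35$. For $\ell\le J$, let $u_\ell=(J-\ell+1)/J$. Average (4) over the first $J$ rounds and use Lemma 1(a). This gives

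$$
F(p\vee\mathbf 1_B)+\beta F(p)\ge(1-3\varepsilon)\mathrm{OPT}_D+\Lambda(p), \tag{8}
$$

where

$$
\Lambda(p)=\sum_{\ell\le J}\bigl\langle w,\ \beta(p^\ell-a^\ell)-u_\ell(x^\ell-p^\ell)\bigr\rangle.
$$

The function $\Lambda$ is affine. Its constant term is unknown to the algorithm, but its gradient is known. The coordinate of an item $e$ in round $\ell\le J$ is $(\beta+u_\ell)w_e$, and all other coordinates are zero. Run (T4) with the vectors $(\nabla\Lambda,v)$ on

$$
K=\{(p,z)\in[0,1]^N\times[0,1]^N:\ p\le x,\ \ p+z/\beta\in P\}.
$$

We need a good comparator in $K$. For $\ell\le J$, define

$$
\lambda_\ell=\frac{u_\ell}{\beta+u_\ell},\qquad
\bar p^{\,\ell}=\lambda_\ell x^\ell+(1-\lambda_\ell)a^\ell,
$$

and let $\bar p$ be the sum of these vectors. Direct substitution gives $\Lambda(\bar p)=0$. By Lemma 1(b), the surviving part $p^*=\bar p^{-D}$ has $\Lambda(p^*)\ge-3\varepsilon\,\mathrm{OPT}_D$.

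For $\ell\le J$, Lemma 3 and convexity place $L\bar p^{\,\ell}+(1-\lambda_\ell)\mathbf 1_B$ in $P$. Averaging these $J$ points with $L-J$ copies of $\mathbf 1_B$ shows that

$$
\bar p+\Bigl(1-\frac1L\sum_{\ell\le J}\lambda_\ell\Bigr)\mathbf 1_B\in P.
$$

The mean of the $u_\ell$ is $(J+1)/(2J)\le18/35$. The map $u\mapsto u/(\beta+u)$ is increasing and concave, so the mean of the $\lambda_\ell$ is at most $2/7$. The coefficient of $\mathbf 1_B$ is therefore at least $1-\frac79\cdot\frac27=1/\beta$. Hence $(p^*,\mathbf 1_B)\in K$.

By (7) and (8), every iterate satisfies

$$
\kappa F(p\oplus y)\ge(1-6\varepsilon)\mathrm{OPT}_D-\langle\nabla\Lambda,p^*-p\rangle-\langle v,\mathbf 1_B-z\rangle.
$$

By (T4), the sum of the two inner products averages to at most $\varepsilon\,\mathrm{OPT}_D$. Rounding the best point completes the proof. ∎

## 6 Related work

**Summaries under deletion.** Mirzasoleiman et al. [12] tolerate deletions by running $d+1$ copies of a streaming algorithm. For monotone objectives under a cardinality constraint, Mitrović et al. [13] obtain a constant ratio with near-linear size against adaptive deletions. Kazemi et al. [11] obtain $1/2-\varepsilon$ against deletions fixed in advance. Setting aside the best singletons follows their work and [5].

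Dütting et al. treat matroids with monotone [5] and non-monotone [6] objectives. The latter is the closest earlier work. Zhang et al. [16] reach size $k+d/\varepsilon$ with ratio close to $1/4$, for monotone objectives and fixed deletions. They sample items with probability inversely proportional to marginal value. Our cap is a fractional version of that rule.

**The role of monotonicity.** For monotone objectives under a cardinality constraint, Feldman et al. [7] achieve $0.514$ in polynomial time with $O(dk)$ items. Theorem 6 shows that such a guarantee requires monotonicity. Fu et al. [8] prove a related query barrier of $2-\sqrt2$ for monotone objectives, in a model with insertions and limited changes to the solution.

**Streaming.** Alaluf et al. [1] control non-monotonicity by spreading a solution over many items. They obtain $1/2-\varepsilon$ for a cardinality constraint with exact postprocessing. With polynomially many queries, the optimal single-pass ratios for non-monotone objectives are $4/9$ for cardinality and $0.30649\ldots$ for matroids [18]. These results concern streams without deletions, and the copying method of [12] multiplies space by $d+1$. Our size is additive in $k$ and $d$, and our matroid ratio is higher. Our construction is offline.

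**Lower bounds.** The slow transition in Lemma 5 follows Vondrák's symmetry-gap method [15]. Products of coverage and cut terms appear in the instance of Oveis Gharan and Vondrák [14]. First-order concealment of groups of unequal size is also used in [19]. Jayraj et al. [10] prove storage lower bounds for exact unlearning by deleting blockers to expose an excluded record. Their blocker sets are public. Our set $D$ must be hidden, because the construction can query the whole instance.

## 7 Conclusion

Without monotonicity, one half is the best fraction of the surviving optimum that an efficiently built small summary can guarantee. Linear size suffices to approach it, for every matroid and against adaptive deletions. If recovery must also run in polynomial time, the matroid ratio lies between $0.4032$ and the offline bound $0.478$ of [14]. We have not closed that interval. Theorem 6 also leaves open the best ratio for constructions with unlimited queries.

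## Appendix A: Sampling and running time

We count oracle calls and arithmetic operations.

**Construction.** A nonnegative submodular function is subadditive. Every subset of $V\setminus T$ therefore has value in $[0,n\Delta]$. Each derivative in (2) is the mean of a sampled marginal in $[-n\Delta,n\Delta]$. By Hoeffding's inequality, $O(n^2k^2\varepsilon^{-2}\log(1/\delta'))$ samples estimate it within $\eta/2$, except with probability $\delta'$. Subtracting $\eta/2$ gives (2).

Replace this estimate by the minimum of itself, $\Delta$, and the item's earlier estimates in the run. The true derivative is at most $\Delta$ and does not increase, so (2) still holds.

No selection is capped once $\tau\ge\Delta$. There are thus $O(\log(d/\varepsilon))$ runs, each using at most $n(n+L)$ estimates. A union bound gives total failure probability at most $\delta$. Availability and $\mu$ are computed by (T3).

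**Recovery.** Let $\Delta'$ be the maximum of $f(\varnothing)$ and the singleton values in $N$. Then $\Delta'\le\mathrm{OPT}_D$. If $\Delta'=0$, Theorem 4 gives $\mathrm{OPT}_D=0$, and any output suffices.

Otherwise all values on $N$ lie in $[0,n\Delta']$. The coordinates of $v$ have magnitude at most $n\Delta'$. Those of $\nabla\Lambda$ on $N$ are at most $3\Delta'$. The domains have diameter at most $\sqrt{2n}$. Hence $O(n^4/\varepsilon^2)$ iterations make the bound in (T4) at most $\varepsilon\Delta'$.

Estimate each coordinate of $v$ within $\varepsilon\Delta'/n$, and each candidate value within $\varepsilon\Delta'$. Polynomially many samples achieve this with total failure probability at most $\varepsilon$. The domains have polynomial-time separation oracles, so projections are computable to any inverse-polynomial accuracy [9]. These approximations together lose $O(\varepsilon)\mathrm{OPT}_D$.

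## Appendix B: Proof of the concealment lemma

Put $E=\Phi-\Gamma$. Since $g(s+h)=g(s)+e^{-s/m}g(h)$,

$$
E=e^{-s/m}\bigl[h(z-t)+(1-z)(h-g(h))\bigr].
$$

We have $0\le h-g(h)\le h^2$ and $0\le1-g'(h)\le h$. Thus an absolute constant $K_0\ge1$ satisfies

$$
|E|\le K_0\rho^2e^{-s/m},\qquad |\partial_iE|\le K_0\rho\,e^{-s/m}.
$$

All derivatives here are taken in the coordinates $(s,h,b,t)$.

Fix a $C^2$ function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $0<\gamma\le1$, set

$$
\chi=\theta\bigl(\gamma(\ln\rho^2-s/m)\bigr),\qquad\delta_0=e^{-1/\gamma},
$$

with $\chi=0$ at $\rho=0$. This function has the required values. It vanishes near $\rho=0$, so it is $C^2$. Since $\rho\le\sqrt2$, the chain rule gives, after enlarging $K_0$,

$$
|\partial_i\chi|\le K_0\gamma/\rho,\qquad|\partial_{ij}\chi|\le K_0\gamma/\rho^2.
$$

It follows that

$$
\begin{aligned}
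\partial_{ij}(\Gamma+\chi E)
&=(1-\chi)\partial_{ij}\Gamma+\chi\,\partial_{ij}\Phi
+\partial_i\chi\,\partial_jE+\partial_j\chi\,\partial_iE+E\,\partial_{ij}\chi\\
&\le3K_0^2\gamma\,e^{-s/m}.
\end{aligned}
$$

Each of the four coordinates has coefficient at least $1/m$ in $(s+h)/m+z$. Also $h/m+z\le2$. Therefore

$$
\partial_{ij}(\Psi/m)\le-e^{-2}m^{-3}e^{-s/m}.
$$

Choose $\gamma=1/(3K_0^2e^2m^3)$. Every second partial derivative of (5) is then nonpositive, so $f$ is submodular. The functions $\Gamma$, $\Phi$ and $\Psi$ are nonnegative and vanish at the origin, which gives the remaining claims. ∎
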